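\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fn}[1]{\lVert #1\rVert_F}
\newcommand{\tn}[1]{\lVert #1\rVert_2}
\newcommand{\mn}[1]{\lVert #1\rVert_\infty}

\title{Inductive Robust PCA with a Constant Fraction of Adversarial Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

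\begin{document}
\maketitle

\begin{abstract}
In inductive robust PCA, an $n\times n$ matrix of rank $r$ lies in the span of $d$ known features, and an adversary alters a fraction of each row and column. Niranjan, Rajkumar and Tulabandhula recover the matrix when this fraction is $O(1/d)$. The best guarantees we know of, with or without features, allow $O(1/r)$. We give a polynomial-time iterative algorithm that converges globally and linearly whenever the singular subspaces are certifiably far from sparse vectors. No condition number enters. For any incoherent features and a latent matrix with random singular subspaces, it corrects a \emph{constant} fraction of adversarial corruptions at every rank up to $\sqrt d$. The trace-norm programs provably cannot do this. For worst-case incoherent matrices we determine the exact corruption threshold, including its constant, and attain it in polynomial time. Both results also improve on the known guarantees without features.
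\end{abstract}

\section{INTRODUCTION}
A truncated singular value decomposition finds the best low-rank fit to a data matrix, but one large error can ruin that fit. \emph{Robust PCA} therefore models the data as $M=L^*+S^*$, with $L^*$ of rank $r$ and $S^*$ sparse, and asks for both summands. Its standard convex relaxation is
\begin{equation}\label{eq:pcp}
\min_{L,S}\ \lVert L\rVert_*+\lambda\lVert S\rVert_1\quad\text{s.t. } L+S=M,
\end{equation}
where the norms are the trace norm and the entry-wise $\ell_1$ norm. If the support of $S^*$ is random, a constant fraction of the entries may be corrupted \citep{clmw}. If an adversary chooses it, the known guarantees lose a factor of $r$. \citet{hkz} asked whether other deterministic conditions could narrow this gap. We give a condition that closes it for almost all matrices of moderate rank. Table~\ref{tab} compares our results with earlier ones.

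\begin{table}[t]
\centering\small
\caption{Permitted number $z$ of adversarial corruptions per row and column of an $n\times n$ matrix. Here $\mu_L,\mu_F\ge1$ are the incoherence constants of $L^*$ and of the features, and $\kappa_L,\kappa_F$ are their condition numbers.}
\label{tab}
\smallskip
\begin{tabular}{lcll}
\hline
\textbf{Work} & Features & Assumption & Corruption\\
\hline
\citet{hkz} & no & incoherence & $z<n/(8\mu_L^2r)$\\
\citet{altproj} & no & incoherence & $z=O(n/(\mu_L^2r))$\\
\citet{nrt} & yes & incoherence & $z\le n/(20\mu_F^2d\kappa_F)$\\
\citet{xue} & yes & incoherence & $z=O(n/(\mu_L^2(\kappa_Lr)^{3/2}))$\\
\hline
\textbf{Theorem~\ref{thm:sharp}} & optional & incoherence & $z<\max\{n/(4\mu_L^2r),\,n/(2\mu_F^2d)\}$, sharp\\
\textbf{Theorem~\ref{thm:generic}} & optional & random subspaces, $r\le\sqrt d$ & $z\le cn/\mu_F^2$\\
\hline
\end{tabular}
\end{table}

\subsection{BEYOND INCOHERENCE: MOTIVATION}
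In the \emph{inductive} setting, $L^*=F_1^\top W^*F_2$ for known feature matrices $F_1,F_2$ and an unknown latent matrix $W^*$. The \emph{transductive} setting is the case of identity features. The next example shows that a better analysis of the convex programs cannot give a constant corruption rate in either setting.

\begin{example}[\textbf{A coordinated attack on a ratings matrix}]\label{ex}
Divide $n$ users, and likewise $n$ products, into $d$ groups of equal size. Let the rows of $F_1=F_2=F$ be the normalized group indicators, and let $W^*$ be any rank-$r$ matrix whose non-zero singular values equal $1$. Some groups of users inflate their ratings of some groups of products, so that $S^*$ is a $z\times z$ block of ones. This block lies in the span of the features. Hence $(M,0)$ and $(0,M)$ are feasible for \eqref{eq:pcp} even if $L$ is confined to that span. If $(L^*,S^*)$ is optimal, comparison with these two points gives
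\[
r+\lambda z^2\le r+z,\qquad r+\lambda z^2\le\lambda(n\sqrt r+z^2).
\]
Thus $\sqrt r/n\le\lambda\le1/z$, and every $\lambda$ fails once $z>n/\sqrt r$.
\end{example}

For almost all such $W^*$ with $r\le\sqrt d$, our algorithm succeeds up to $z=cn$, where $c>0$ is an absolute constant.

\subsection{RELATED WORK}
\paragraph{Transductive setting:} \citet{cspw} began the study of adversarial supports. \citet{hkz} proved that \eqref{eq:pcp} tolerates $z\le n/(15\mu_L^2r)$; optimizing their conditions gives the constant in Table~\ref{tab}. The non-convex methods of \citet{altproj} and \citet{cgj} reach the same order faster, and that of \citet{yi} allows $O(n/r^{3/2})$. The order $n/r$ is optimal over all incoherent matrices. Since $\mu_L\ge1$, these guarantees also stop at $n/r$ for typical matrices. The recent landscape analysis of \citet{glm} concerns random supports.

\paragraph{Inductive setting:} \citet{chiang} analyze \eqref{eq:pcp} with $L$ confined to the span of the features, for random supports. Our starting point is the algorithm IRPCA-IHT of \citet{nrt}, which alternates entry-wise and spectral hard thresholding and tolerates $O(n/d)$ adversarial corruptions. Its authors ask how to remove the factor $d/r$ and the condition number from this rate, and for results independent of the target accuracy. \citet{xue} obtain $O(n/r^{3/2})$ for well-conditioned $L^*$. One can also discard the features and obtain $O(n/r)$, which is thus the rate to beat. For inductive matrix completion with dense noise, see \citet{yangma}.

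\paragraph{Techniques we borrow:} Our entry-wise step is the operator of \citet{yi}. Relaxing projectors to matrices $0\preceq P\preceq I$ is standard in sparse PCA \citep{vu}, and \citet{kelner} replace incoherence by a spread condition in matrix completion. Turning identifiability proofs and sparse eigenvalue certificates into robust algorithms is an established use of the sum-of-squares method \citep{hl,kss,dkns}. For matrices with independent Gaussian rows, the two certificates we use are known: one is folklore and the other is due to \citet{bbhksz}. See \citet{dhpt} for both and for stronger ones. With features the rows are dependent, which calls for a separate estimate (Lemma~\ref{lem:chaos}).

\subsection{OUR CONTRIBUTIONS}
\begin{enumerate}
\item \textit{Algorithm (Section~\ref{sec:algo}):} We replace the truncated SVD by a search over relaxed projectors that nearly annihilate all sparse vectors.
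\item \textit{Guarantees (Sections~\ref{sec:noiseless} and~\ref{sec:noisy}):} Under a deterministic condition implied by incoherence, the iteration converges linearly from zero and is stable under noise. No condition number or spectral gap is involved.
\item \textit{Constant corruption rate (Section~\ref{sec:generic}):} For random latent subspaces and $r\le\sqrt d$, the condition holds with $z=\Omega(n/\mu_F^2)$. This gains a factor $d$ over \citet{nrt} and, for bounded $\mu_F$, a factor $r$ over the best guarantee known to us.
\item \textit{Exact threshold (Section~\ref{sec:sharp}):} Under incoherence alone, we recover $L^*$ exactly up to the point where it ceases to be identifiable.
\end{enumerate}
The paper is theoretical, and we report no experiments.

\section{PROBLEM SETUP}
\subsection{NOTATION AND PRELIMINARIES}
We observe $M=L^*+S^*+N^*\in\R^{n_1\times n_2}$, where $N^*$ is dense noise. The features $F_k\in\R^{d_k\times n_k}$ ($k=1,2$) have full row rank, and $\Pi_k$ is the orthogonal projector onto the row space of $F_k$. The projectors onto the column and row spaces of $L^*$ are $P^*$ and $Q^*$. We write $\tn\cdot$ for the Euclidean or spectral norm, $\mn\cdot$ for the largest absolute entry, and $\cP_r$ for a best approximation of rank at most $r$. The matrix $A_\Gamma$ agrees with $A$ on the set of positions $\Gamma$ and is zero elsewhere. The letters $c,C$ denote positive absolute constants that may change from line to line.

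For $P\succeq0$ put $\ell(P)=\max_iP_{ii}=\mn P$. The incoherence constants are the least numbers with
\[
\ell(\Pi_k)\le\mu_F^2d_k/n_k,\qquad \ell(P^*)\le\mu_L^2r/n_1,\qquad \ell(Q^*)\le\mu_L^2r/n_2 .
\]
For positive integers $z_k\le n_k$, a matrix is \emph{$(z_1,z_2)$-sparse} if it has at most $z_1$ non-zeros in each column and at most $z_2$ in each row.

A \emph{degree-$k$ proof} of a polynomial inequality $p\le q$ from axioms $\{g_i=0,\ h_j\ge0\}$ is an identity
\[
q-p=\sigma_0+\sum_j\sigma_jh_j+\sum_iu_ig_i
\]
in which the $\sigma_j$ are sums of squares, the $u_i$ are polynomials, and each term has degree at most $k$. Such proofs can be added and chained. We write $p\equiv q$ if only the last sum is needed. By Lagrange's identity, the Cauchy--Schwarz inequality has a proof with no axioms.

A matrix $P\succeq0$ is \emph{$(s,\theta)$-spread} if $x^\top Px\le\theta\tn x^2$ for every $x$ with at most $s$ non-zeros. It is \emph{certifiably $(s,\theta)$-spread} if this inequality has a degree-$4$ proof, in the variables $x$ and $w$, from
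\begin{equation}\label{eq:axioms}
w_i^2=w_i,\qquad w_ix_i=x_i,\qquad \textstyle\sum_iw_i\le s .
\end{equation}
The second property implies the first: take $w$ to be the indicator of $\Supp(x)$.

\subsection{ASSUMPTIONS}\label{sec:assume}
\begin{enumerate}
\item \textit{Feasibility:} $L^*=F_1^\top W^*F_2$ with $\rank(W^*)\le r$.
\item \textit{Deterministic sparsity:} $S^*$ is $(z_1,z_2)$-sparse. Its support and values are otherwise arbitrary and may depend on $L^*$.
\item \textit{Spread:} For some $0<\theta\le1/50$, the projector $P^*$ is certifiably $(2z_1,\theta)$-spread and $Q^*$ is $(2z_2,\theta)$-spread.
\end{enumerate}
The certificate need only exist; the algorithm is not given it. One may always take $\theta=1/50$, although a smaller value improves the noise bound.

\subsection{CORRUPTION RATE}
By Lemma~\ref{lem:cert}(a) below, every $P\succeq0$ is certifiably $(s,s\ell(P))$-spread. Assumption~3 therefore holds whenever
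\begin{equation}\label{eq:inc}
z_k\le n_k/(100\mu_L^2r),\qquad k=1,2,
\end{equation}
whatever the features are. In the square case $\mu_L^2r\le\mu_F^2d$, because $P^*\preceq\Pi_1$ and $Q^*\preceq\Pi_2$. So \eqref{eq:inc} already removes the factor $d/r$ and the condition number from the rate of IRPCA-IHT. The bound $s\ell(P)$ is tight only if $s$ rows of a basis of the subspace are parallel. Section~\ref{sec:generic} shows that typical subspaces do much better.

\subsection{ALGORITHM}\label{sec:algo}
Algorithm~\ref{alg} alternates two operations.
\begin{enumerate}
\item \textit{Entry-wise hard thresholding:} Select the $z_1$ entries of largest magnitude in each column of $A$, and the $z_2$ of largest magnitude in each row, breaking ties arbitrarily. The matrix $\cT(A)$ keeps the entries selected both times and is zero elsewhere. It is $(z_1,z_2)$-sparse.
\item \textit{Spread projection:} Given $X$, maximize $\langle P,XX^\top\rangle$ over the convex set
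\[
\cK=\{P:\ 0\preceq P\preceq\Pi_1,\ \tr P\le r,\ P\text{ is certifiably }(2z_1,\theta)\text{-spread}\}
\]
and return $PX$. Without the last constraint, this would be a truncated SVD in the feature space. Our assumptions give $P^*\in\cK$.
\end{enumerate}

\begin{algorithm}[t]
\caption{Inductive robust PCA by spread projections}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $M,F_1,F_2$, parameters $r,z_1,z_2,\theta$, accuracy $\epsilon$, number of iterations $T\ge1$.
\STATE $L_0\leftarrow0$ and $\delta\leftarrow\epsilon/40$.
\FOR{$t=1,\dots,T$}
\STATE $S_t\leftarrow\cT(M-L_{t-1})$ and $X_t\leftarrow\Pi_1(M-S_t)\Pi_2$.
\STATE Find $P_t\in\cK$ that maximizes $\langle P,X_tX_t^\top\rangle$ up to an additive error $\delta^2$.
\STATE $L_t\leftarrow P_tX_t$.
\ENDFOR
\STATE $\widehat L\leftarrow\cP_r(L_T)$ and $\widehat W\leftarrow(F_1^\top)^\dagger\widehat LF_2^\dagger$.
\STATE $\widehat S\leftarrow M-\widehat L$, with all entries of magnitude at most $\epsilon/2$ set to zero.
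\RETURN $\widehat L,\widehat W,\widehat S$.
\end{algorithmic}
\end{algorithm}

\subsection{COMPUTATIONAL COMPLEXITY}\label{sec:cost}
Let $d=\max(d_1,d_2)$. Given orthonormal bases of the feature spaces, Steps 4 and 6 take $O(n_1n_2d)$ operations. The identity that defines a degree-$4$ proof is linear in $P$, in the $u_i$ and in the Gram matrices of the $\sigma_j$. Step 5 is therefore a semidefinite program of size $n_1^{O(1)}$.

As usual, we count such a program as polynomial time. The certificates constructed below have polynomially bounded coefficients. This bound can be added to the program, and the ellipsoid method then solves it with logarithmic dependence on the accuracy. Of the constraints on $P_t$, the analysis uses only $0\preceq P_t\preceq\Pi_1$, $\tr P_t\le r$ and spread. A nearly feasible solution regains these if we compress it to the feature space, take its positive part and scale it down slightly.

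Under \eqref{eq:inc}, the last constraint of $\cK$ can be replaced by $\ell(P)\le1/(100z_1)$, since the resulting subset of $\cK$ (for $\theta=1/50$) still contains $P^*$. Step 5 then has one $d_1\times d_1$ matrix variable and $O(n_1)$ linear constraints, and costs $n_1d_1^{O(1)}$ up to logarithms. For $d$ at most a small power of $n$, an iteration then has the $\widetilde O(n^2d)$ cost of IRPCA-IHT. The constant corruption rate needs the larger program.

\section{ANALYSIS}
\subsection{PROOF OUTLINE}
\citet{altproj} and \citet{nrt} track the largest entry of the error, and the factor $r$ or $d$ arises when they pass between entry-wise and spectral norms. We work in the Frobenius norm throughout. The entry-wise step at most doubles the error and makes it sparse. The projection step then shrinks a sparse error by a factor of five, because only the parts seen by $P_t$ or by $Q^*$ survive it. The argument applies directly to rectangular matrices.

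\subsection{NOISELESS CASE}\label{sec:noiseless}
\begin{theorem}[\textbf{Noiseless case: global linear convergence}]\label{thm:main}
Let $N^*=0$ and let the assumptions of Section~\ref{sec:assume} hold. If $T\ge\log_{5/4}(8\fn{L^*}/\epsilon)$, then Algorithm~\ref{alg} returns $\widehat L=F_1^\top\widehat WF_2$ and $\widehat S$ with
\[
\mn{L^*-\widehat L}\le\fn{L^*-\widehat L}\le\epsilon,\quad\rank(\widehat L)\le r,\quad\mn{S^*-\widehat S}\le\epsilon,\quad\Supp(\widehat S)\subseteq\Supp(S^*).
\]
\end{theorem}
\begin{remark}
These include the four conclusions of Theorem~3.1 of \citet{nrt}. Nothing is assumed about the singular values of $F_1$, $F_2$ or $W^*$.
\end{remark}
\begin{proof}
Put $e_t=\fn{L_t-L^*}$ and $D_t=S^*-S_t$. The matrix $D_t$ is $(2z_1,2z_2)$-sparse, and Lemma~\ref{lem:entry} with $H=L^*-L_{t-1}$ gives $\fn{D_t}\le2e_{t-1}$.

We have $X_t=L^*+E$ with $E=\Pi_1D_t\Pi_2$. Also $P_t^{1/2}\Pi_1=P_t^{1/2}$ and $\Pi_2Q^*=Q^*$. Applying the spread of $P_t$ to the columns of $D_t$, and that of $Q^*$ to its rows, we obtain
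\begin{equation}\label{eq:rho}
\fn{P_t^{1/2}E}^2+\fn{EQ^*}^2\le\fn{P_t^{1/2}D_t}^2+\fn{D_tQ^*}^2\le2\theta\fn{D_t}^2 .
\end{equation}
Since $P^*\in\cK$, Lemma~\ref{lem:proj} applies and gives
\[
e_t\le2\sqrt{2\theta}\,\fn{D_t}+\delta\le\tfrac45e_{t-1}+\delta .
\]
Hence $e_T\le(4/5)^T\fn{L^*}+5\delta\le\epsilon/4$.

Because $\rank(L^*)\le r$, we have $\fn{\widehat L-L_T}\le e_T$, and so $\fn{\widehat L-L^*}\le2e_T\le\epsilon/2$. Truncation keeps the columns and rows of $L_T$ in the feature spaces, so $\widehat L=F_1^\top\widehat WF_2$. Finally, $M-\widehat L$ is within $\epsilon/2$ of $S^*$ in each entry. Step 9 therefore removes every entry outside $\Supp(S^*)$, and it changes no entry by more than $\epsilon/2$.
\end{proof}

\begin{lemma}[\textbf{Entry-wise thresholding at most doubles the error}]\label{lem:entry}
Let $S^*$ be $(z_1,z_2)$-sparse. For every $H$ there is a set $\Gamma$ of at most $\frac32(z_1n_2+z_2n_1)$ positions such that $\fn{\cT(S^*+H)-S^*}\le2\fn{H_\Gamma}$.
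\end{lemma}
\begin{proof}
Let $A=S^*+H$ and $\Omega=\Supp(S^*)$. Let $\Gamma_1$ and $\Gamma_2$ be the positions selected by columns and by rows. Put $K=\Gamma_1\cap\Gamma_2$ and $\Gamma=\Omega\cup\Gamma_1\cup\Gamma_2$. The size bound holds because $|\Omega|\le\min(z_1n_2,z_2n_1)$. Write $p=\fn{H_\Omega}$ and $q=\fn{H_{\Gamma\setminus\Omega}}$.

In each column, $\Gamma_1\setminus\Omega$ has at least as many positions as $\Omega\setminus\Gamma_1$. Each entry of $A$ in the first set is at least as large in magnitude as each entry in the second. Since $A=H$ off $\Omega$, this gives $\fn{A_{\Omega\setminus\Gamma_1}}\le q$. The same holds for $\Gamma_2$, so $\fn{A_{\Omega\setminus K}}\le\sqrt2q$. Now
\[
\cT(A)-S^*=(H_\Omega-A_{\Omega\setminus K})+H_{K\setminus\Omega},
\]
and the two parts have disjoint supports. The squared norm is at most $(p+\sqrt2q)^2+q^2\le4(p^2+q^2)$.
\end{proof}

\begin{lemma}[\textbf{Error decay due to spread projection}]\label{lem:proj}
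Let $X=L^*+E$. Suppose that $0\preceq P\preceq I$ and $\langle P,XX^\top\rangle\ge\langle P^*,XX^\top\rangle-\delta^2$. Then
\[
\fn{PX-L^*}\le2\rho(E)+\delta,\qquad\text{where }\rho(E)^2=\fn{P^{1/2}E}^2+\fn{EQ^*}^2 .
\]
\end{lemma}
\begin{proof}
Let $A=(I-P)^{1/2}$ and $Q^\perp=I-Q^*$. By the hypothesis and $(I-P^*)L^*=0$,
\[
\fn{AX}^2\le\fn{(I-P^*)X}^2+\delta^2\le\fn E^2+\delta^2 .
\]
On the other hand, $L^*Q^\perp=0$ gives
\[
\fn{AXQ^\perp}^2=\fn{EQ^\perp}^2-\fn{P^{1/2}EQ^\perp}^2\ge\fn E^2-\rho(E)^2 .
\]
Subtracting, we get $\fn{AXQ^*}^2\le\rho(E)^2+\delta^2$. Now write
\[
PX-L^*=(PEQ^\perp+EQ^*)-A^2XQ^* .
\]
The two terms in the bracket are orthogonal, so the bracket has norm at most $\rho(E)$. Since $\tn A\le1$, the last term has norm at most $\rho(E)+\delta$.
\end{proof}

\subsection{NOISY CASE}\label{sec:noisy}
The algorithm does not need to know the noise level, and the noise need not be small. The proof is in Appendix~\ref{app:noisy}.
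\begin{theorem}[\textbf{Noisy case: stable recovery}]\label{thm:noisy}
Under the assumptions of Section~\ref{sec:assume}, for any $N^*$ and for $T$ as in Theorem~\ref{thm:main},
\[
\fn{L^*-\widehat L}\le\epsilon+29\fn{\cP_r(\Pi_1N^*\Pi_2)}+70\sqrt{\theta(z_1n_2+z_2n_1)}\,\mn{N^*}.
\]
\end{theorem}
In particular, the root mean square error per entry is $O(\epsilon+\mn{N^*})$, with no factor of $d$ or $r$.

\subsection{GENERIC CASE}\label{sec:generic}
Call $L^*$ \emph{generic} if its column and row spaces are uniformly distributed $r$-dimensional subspaces of the two feature spaces. The two subspaces may depend on each other, and the singular values are arbitrary. For features with orthonormal rows, this says that the singular subspaces of $W^*$ are uniformly distributed. The features themselves are not random.

\begin{theorem}[\textbf{Generic case: constant corruption rate}]\label{thm:generic}
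Let $L^*$ be generic, with $r\le\min(d_1,d_2)/400$, and suppose that
\begin{equation}\label{eq:rate}
z_k\le\frac{c\,n_k}{\mu_F^2}\max\left\{\frac{d_k}{d_k+r^2},\ \frac1{\sqrt r\log n_k}\right\},\qquad k=1,2 .
\end{equation}
With probability at least $1-C(d_1^{-2}+d_2^{-2})$, Assumption~3 holds with $\theta=1/50$. On this event, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:noisy} hold for all $(z_1,z_2)$-sparse $S^*$ simultaneously.
\end{theorem}

For $r\le\sqrt d$, condition \eqref{eq:rate} allows $z=\Omega(n/\mu_F^2)$. With identity features, it shows that a generic $n\times n$ matrix of rank up to $\sqrt n$ survives the adversarial corruption of a constant fraction of every row and column. The theorem rests on two lemmas. All three proofs are in Appendix~\ref{app:generic}.

\begin{lemma}[\textbf{Certificates of spread}]\label{lem:cert}
The following inequalities have degree-$4$ proofs from \eqref{eq:axioms}.
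\begin{enumerate}
\item[(a)] $x^\top\Delta x\le s\mn\Delta\tn x^2$, for any symmetric matrix $\Delta$.
\item[(b)] $x^\top YY^\top x\le(s\ell+\beta\sqrt s)\tn x^2$, for any matrix $Y$ with rows $y_i^\top$, provided that $\beta>0$ and there are numbers $c_i\in[0,\ell]$ with $\fn{\sum_iw_i(y_iy_i^\top-c_iI)}\le\beta\tn w$ for all real vectors $w$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\textbf{Fourth moments inside a feature space}]\label{lem:chaos}
Let $f_1,\dots,f_n\in\R^d$ satisfy $\sum_if_if_i^\top=I$ and $\tn{f_i}^2\le\ell$. Let $G$ be a $d\times r$ standard Gaussian matrix, where $r\le d$ and $d\ge2$, and put $y_i=G^\top f_i$. With probability at least $1-d^{-2}$,
\[
\Big\lVert\sum_iw_i\big(y_iy_i^\top-\tn{f_i}^2I\big)\Big\rVert_F\le C\sqrt{\ell(d+r^2)}\,\tn w\qquad\text{for all }w\in\R^n .
\]
\end{lemma}

\begin{remark}[\textbf{The rank $\sqrt d$ appears to be a computational limit}]\label{rem:hard}
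In the planted sparse vector problem, one sees $Y=[x,G]\,O$, where $x\in\R^d$ has $\alpha d$ non-zeros, $G$ is a $d\times r$ Gaussian matrix and $O$ is an unknown rotation. With the features of Example~\ref{ex},
\[
F^\top YY^\top F=F^\top GG^\top F+F^\top xx^\top F
\]
is a generic matrix plus an $(\alpha n,\alpha n)$-sparse one. Separating them reveals $\pm x$. The low-degree lower bounds of \citet{mw} suggest that this problem is hard for general $x$ when $\alpha r\gg\sqrt d$. If so, \eqref{eq:rate} is optimal up to logarithms, for bounded $\mu_F$, both when $r\le\sqrt d$ and when $r$ is proportional to $d$. This is evidence of hardness, not a proof.
\end{remark}

\subsection{WORST CASE: THE EXACT THRESHOLD}\label{sec:sharp}
We now drop Assumption~3 and suppose only that bounds $\ell(P^*)\le\ell_1$ and $\ell(Q^*)\le\ell_2$ are known. Define
\[
a_k=2z_k\ell_k,\qquad b_k=2z_k\,\ell(\Pi_k),\qquad k=1,2 .
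\]
The next theorem, proved in Appendix~\ref{app:sharp}, places the threshold for recovery at $\min\{a_1+a_2,\,b_1,\,b_2\}=1$.

\begin{theorem}[\textbf{Worst case: sharp corruption rate}]\label{thm:sharp}
Consider decompositions that satisfy Assumptions 1 and 2 and the two bounds above.
\begin{enumerate}
\item[(a)] If $a_1+a_2<1$, one semidefinite program of polynomial size yields $\widehat S$ with
$\fn{\widehat S-S^*}\le2\fn{N^*}/\sqrt{1-a_1-a_2}$.
\item[(b)] If $b_k<1$ for some $k$, and $\nu\ge\mn{N^*}$ is known, linear programming yields $\widehat L$ with
$\mn{\widehat L-L^*}\le2\mu_F\sqrt{d_k}\,\nu/(1-b_k)$.
\item[(c)] For all $z_1,z_2$ and all $a_1,a_2>0$ with $a_1+a_2>1$, there are a rank $r$, features with $b_1=b_2=1$, and a matrix $M$ that has two different noiseless decompositions. The same holds at $a_1=a_2=1/2$ for every $r$, with $n_k=4rz_k$, $d_k=2r$ and $\mu_L=\mu_F=1$.
\end{enumerate}
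\end{theorem}

\begin{remark}
In the noiseless square case, recovery is thus exact whenever
\[
z<\max\left\{\frac n{4\mu_L^2r},\ \frac n{2\mu_F^2d}\right\},
\]
and it can be impossible at equality. This range contains that of \citet{nrt}. Part (b) is a variant of the classical argument for $\ell_1$ decoding \citep{ds}. It lowers their entry-wise noise factor $3\mu_F^2d\kappa_F^2$ to $O(\mu_F\sqrt d)$, although under noise its output need not have rank $r$. Part (c) also shows that Theorem~\ref{thm:generic} cannot extend to all incoherent matrices.
\end{remark}

\section{CONCLUSION}
The corruption rate $1/r$ is a property of worst-case incoherent matrices, for which we have found the exact threshold. Typical matrices of rank up to $\sqrt d$ tolerate a constant rate, and a two-step iteration attains it. We leave two questions open.
\begin{enumerate}
\item For $\sqrt d\ll r\ll d$, the rate \eqref{eq:rate} falls short of the value $\sqrt d/r$ suggested by Remark~\ref{rem:hard}. The proof of Theorem~\ref{thm:main} works with certificates of any fixed degree, so it would be useful to extend those of \citet{dhpt} to general features.
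\item Can a constant rate be reached at a cost per iteration close to that of a truncated SVD?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem[Bandeira et al.(2023)]{bbvh} A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234, 2023.
\bibitem[Barak et al.(2012)]{bbhksz} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. \emph{STOC}, 2012.
\bibitem[Cand\`es et al.(2011)]{clmw} E. Cand\`es, X. Li, Y. Ma and J. Wright. Robust principal component analysis? \emph{J. ACM}, 58, 2011.
\bibitem[Chandrasekaran et al.(2011)]{cspw} V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.}, 21, 2011.
\bibitem[Cherapanamjeri et al.(2017)]{cgj} Y. Cherapanamjeri, K. Gupta and P. Jain. Nearly optimal robust matrix completion. \emph{ICML}, 2017.
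\bibitem[Chiang et al.(2016)]{chiang} K.-Y. Chiang, C.-J. Hsieh and I. Dhillon. Robust principal component analysis with side information. \emph{ICML}, 2016.
\bibitem[Davidson and Szarek(2001)]{dsz} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Diakonikolas et al.(2025)]{dhpt} I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. \emph{STOC}, 2025.
\bibitem[Donoho and Stark(1989)]{ds} D. Donoho and P. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49, 1989.
\bibitem[d'Orsi et al.(2020)]{dkns} T. d'Orsi, P. Kothari, G. Novikov and D. Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. \emph{FOCS}, 2020.
\bibitem[Gong et al.(2026)]{glm} P. Gong, L. Lai and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333, 2026.
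\bibitem[Hopkins and Li(2018)]{hl} S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
\bibitem[Hsu et al.(2011)]{hkz} D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory}, 57, 2011. arXiv:1011.1518.
\bibitem[Kelner et al.(2023)]{kelner} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. \emph{FOCS}, 2023.
\bibitem[Kothari et al.(2018)]{kss} P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem[Mao and Wein(2021)]{mw} C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
\bibitem[Netrapalli et al.(2014)]{altproj} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. \emph{NIPS}, 2014.
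\bibitem[Niranjan et al.(2017)]{nrt} U. N. Niranjan, A. Rajkumar and T. Tulabandhula. Provable inductive robust PCA via iterative hard thresholding. arXiv:1704.00367, 2017.
\bibitem[Vu et al.(2013)]{vu} V. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{NIPS}, 2013.
\bibitem[Xue et al.(2017)]{xue} N. Xue, J. Deng, Y. Panagakis and S. Zafeiriou. Informed non-convex robust principal component analysis with features. arXiv:1709.04836, 2017.
\bibitem[Yang and Ma(2026)]{yangma} Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.
\bibitem[Yi et al.(2016)]{yi} X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. \emph{NIPS}, 2016.
\end{thebibliography}

\appendix
\section{PROOFS: NOISY CASE}\label{app:noisy}
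\subsection{Proof of Theorem~\ref{thm:noisy}}
\begin{proof}
Keep $e_t$ and $D_t$ from the proof of Theorem~\ref{thm:main}. Put $m=z_1n_2+z_2n_1$, $\bar N=\Pi_1N^*\Pi_2$ and $\eta=\fn{\cP_r(\bar N)}$. Lemma~\ref{lem:entry} with $H=L^*-L_{t-1}+N^*$ gives
\[
\fn{D_t}\le2e_{t-1}+2\sqrt{3m/2}\,\mn{N^*}.
\]
Now $X_t=L^*+\Pi_1D_t\Pi_2+\bar N$. For $P=P_t$, the function $\rho$ of Lemma~\ref{lem:proj} is a seminorm. Both $P_t$ and $Q^*$ lie between $0$ and $I$ and have trace at most $r$, so Ky Fan's maximum principle gives $\rho(\bar N)\le\sqrt2\eta$. By \eqref{eq:rho} and Lemma~\ref{lem:proj},
\[
e_t\le2\sqrt{2\theta}\,\fn{D_t}+2\sqrt2\eta+\delta\le\tfrac45e_{t-1}+4\sqrt{3\theta m}\,\mn{N^*}+2\sqrt2\eta+\delta .
\]
Summing the geometric series gives $e_T\le\epsilon/4+20\sqrt{3\theta m}\,\mn{N^*}+10\sqrt2\eta$. As before, $\fn{\widehat L-L^*}\le2e_T$.
\end{proof}

\section{PROOFS: GENERIC CASE}\label{app:generic}
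We use Bernstein's inequality, Gaussian concentration and two further facts. First, for a $d\times r$ standard Gaussian matrix $G$ with $r\le d$, each of the bounds $\sigma_{\min}(G)\ge\sqrt d-\sqrt r-t$ and $\tn G\le\sqrt d+\sqrt r+t$ fails with probability at most $e^{-t^2/2}$ \citep[Theorem II.13]{dsz}. Second, if $X$ is an $m\times m$ matrix ($m\ge2$) with centered, jointly Gaussian entries, then
\begin{equation}\label{eq:bbvh}
\E\tn X\le C\left(\tn{\E X^\top X}^{1/2}+\tn{\E XX^\top}^{1/2}+\tn{\operatorname{Cov}(X)}^{1/2}\log^{3/2}m\right),
\end{equation}
where $\operatorname{Cov}(X)$ is the covariance matrix of the $m^2$ entries \citep[Corollary 2.2 and Lemma 2.5; see their (1.11)]{bbvh}.

\subsection{Proof of Theorem~\ref{thm:generic}}
\begin{proof}
We treat $P^*$ and drop the index $k$; the argument for $Q^*$ is the same. Let $\Phi\in\R^{n\times d}$ have orthonormal columns that span the feature space, and let its rows be $f_i^\top$. Then $\sum_if_if_i^\top=I$ and $\tn{f_i}^2\le\ell:=\mu_F^2d/n$. We may take $P^*$ to be the projector onto the range of $Y=\Phi G$, with $G$ a $d\times r$ standard Gaussian matrix. With probability at least $1-e^{-d/32}$ we have $Y^\top Y=G^\top G\succeq(d/4)I$. Then $P^*\preceq(4/d)YY^\top$, so $(4/d)x^\top YY^\top x-x^\top P^*x$ is a sum of squares. Put $s=2z$ and $\gamma=s\ell/d=2\mu_F^2z/n$.

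Suppose that the first term attains the maximum in \eqref{eq:rate}. By Lemmas~\ref{lem:chaos} and~\ref{lem:cert}(b), outside a further event of probability $d^{-2}$, the projector $P^*$ is certifiably $(s,\theta)$-spread with
\[
\theta=4\gamma+C\sqrt{\gamma(d+r^2)/d}.
\]
Since $\gamma\le2cd/(d+r^2)$, this is at most $1/50$ when $c$ is small enough.

Suppose instead that the second term attains it. Write $YY^\top=r\Phi\Phi^\top+\Delta$. Each entry $\Delta_{ij}=f_i^\top(GG^\top-rI)f_j$ is a sum of $r$ independent centered variables of sub-exponential norm at most $C\ell$. Bernstein's inequality and a union bound give $\mn\Delta\le C\ell\sqrt r\log n$ with probability at least $1-n^{-2}$. By $\Phi\Phi^\top\preceq I$ and Lemma~\ref{lem:cert}(a), the projector $P^*$ is certifiably $(s,\theta)$-spread with
\[
\theta=4r/d+C\gamma\sqrt r\log n .
\]
Each of the two terms is at most $1/100$ when $c$ is small enough.
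\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}
\begin{proof}
Every step below is a proof of degree at most $4$. Note that $\tn w^2\equiv\sum_iw_i\le s$.

(a) We have $\Delta_{ij}x_ix_j\equiv\Delta_{ij}(w_jx_i)(w_ix_j)\le\frac12\mn\Delta(w_j^2x_i^2+w_i^2x_j^2)$. Summing over $i$ and $j$ gives $x^\top\Delta x\le\mn\Delta\tn w^2\tn x^2\le s\mn\Delta\tn x^2$.

(b) Put $v=Y^\top x$, $B=\sum_iw_i(y_iy_i^\top-c_iI)$, $t=\beta\sqrt s$ and $\tau=s\ell+t$. The quadratic form $\beta^2\tn w^2-\fn B^2$ is non-negative and is hence a sum of squares. Together with Cauchy--Schwarz, this gives
\[
\tn{Bv}^2\le\fn B^2\tn v^2\le\beta^2\tn w^2\tn v^2\le t^2\tn v^2 .
\]
Therefore $2t\,v^\top Bv\le\tn{Bv}^2+t^2\tn v^2\le2t^2\tn v^2$, and
\[
\sum_iw_i^2\langle y_i,v\rangle^2\equiv v^\top Bv+\sum_ic_iw_i^2\tn v^2\le\tau\tn v^2 .
\]
Since $\tn v^2=\sum_ix_i\langle y_i,v\rangle$, we conclude that
\[
2\tau\tn v^2\equiv2\tau\sum_ix_iw_i\langle y_i,v\rangle\le\tau^2\tn x^2+\sum_iw_i^2\langle y_i,v\rangle^2\le\tau^2\tn x^2+\tau\tn v^2 .
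\]
Rearranging gives $\tn v^2\le\tau\tn x^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chaos}}
\begin{proof}
Let $K_w=\sum_iw_if_if_i^\top$. We must bound $\beta=\sup_{\tn w\le1}\fn{G^\top K_wG-\tr(K_w)I}$. Put $q=\lceil\log d\rceil$ and $p=2q$.

\textit{Decoupling.} Let $G'$ be an independent copy of $G$. Then $H=(G+G')/\sqrt2$ and $H'=(G-G')/\sqrt2$ are independent standard Gaussian matrices, and
\[
G^\top K_wG-G'^\top K_wG'=H^\top K_wH'+H'^\top K_wH .
\]
Let $\cL$ be the linear map $w\mapsto H^\top K_wH'$ from $\R^n$ to $(\R^{r\times r},\fn\cdot)$. Since $\E\,G'^\top K_wG'=\tr(K_w)I$, Jensen's inequality gives $\E\beta^p\le2^p\,\E\tn\cL^p$. The map $\cL$ vanishes on the kernel of $w\mapsto K_w$, which is a fixed subspace of codimension at most $d^2$. After restricting to the orthogonal complement and padding with zeros, we may regard $\cL$ as a $d^2\times d^2$ matrix.

\textit{Conditioning on $H'$.} Put $u_i=H'^\top f_i$ and $v^2=\tn{\sum_i\tn{u_i}^2f_if_i^\top}$. Given $H'$, the map $\cL w=\sum_iw_i(H^\top f_i)u_i^\top$ is centered Gaussian. We bound the three terms of \eqref{eq:bbvh}.

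For $Z\in\R^{d\times r}$, Cauchy--Schwarz gives
\[
\Big\langle Z,\sum_iw_if_iu_i^\top\Big\rangle^2\le\tn w^2\sum_i\tn{u_i}^2\tn{Z^\top f_i}^2\le v^2\tn w^2\fn Z^2 .
\]
Hence $\E_H\fn{\cL w}^2=r\fn{\sum_iw_if_iu_i^\top}^2\le rv^2\tn w^2$. Next, for $Z\in\R^{r\times r}$,
\[
\E_H\tn{\cL^\top Z}^2=\sum_i\tn{f_i}^2\tn{Zu_i}^2\le\ell\fn{ZH'^\top}^2\le\ell\tn{H'}^2\fn Z^2 .
\]
Finally, $\fn\cL^2=\sum_i\tn{H^\top f_i}^2\tn{u_i}^2\le v^2\fn H^2$. So the linear map $H\mapsto\cL$ has norm at most $v$ between Frobenius norms. It follows that $\tn{\operatorname{Cov}(\cL)}\le v^2$ and that $\tn\cL$ is a $v$-Lipschitz function of $H$. By \eqref{eq:bbvh} and Gaussian concentration,
\begin{equation}\label{eq:cond}
(\E_H\tn\cL^p)^{1/p}\le\E_H\tn\cL+Cv\sqrt p\le C\left(\sqrt\ell\,\tn{H'}+v(\sqrt r+\log^{3/2}d)\right).
\end{equation}

\textit{Averaging over $H'$.} We have $(\E\tn{H'}^p)^{1/p}\le C\sqrt d$. For a unit vector $g$, the weights $\langle f_i,g\rangle^2$ sum to one and are at most $\tn{f_i}^2$. Jensen's inequality therefore gives $v^{2q}\le\sum_i\tn{f_i}^2\tn{u_i}^{2q}$. Now $\tn{u_i}^2$ is distributed as $\tn{f_i}^2\chi_r^2$, and $\sum_i\tn{f_i}^2=d$. Thus $\E v^{2q}\le d\,\ell^q(r+2q)^q$, and so $(\E v^p)^{1/p}\le\sqrt{e\ell(r+2q)}$. Inserting these bounds in \eqref{eq:cond},
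\[
(\E\beta^p)^{1/p}\le C\sqrt\ell\,(\sqrt d+r+\log^3d)\le C\sqrt{\ell(d+r^2)} .
\]
By Markov's inequality, $\beta$ exceeds $e$ times this bound with probability at most $e^{-p}\le d^{-2}$.
\end{proof}

\section{PROOFS: WORST CASE}\label{app:sharp}
\subsection{Proof of Theorem~\ref{thm:sharp}(a)}
\begin{proof}
\textit{The program.} Take as variables a symmetric $n_1\times n_1$ matrix $P$ and two $n_1\times n_2$ matrices $S$ and $w$, with the axioms
\begin{gather*}
P^2=P,\qquad P_{ii}\le\ell_1,\qquad w_{ij}^2=w_{ij},\qquad w_{ij}S_{ij}=S_{ij},\\
\textstyle\sum_iw_{ij}\le z_1,\qquad\sum_jw_{ij}\le z_2,\qquad\fn S^2\le R^2 .
\end{gather*}
Here $R$ is any upper bound on $\fn{S^*}$; it serves only to make the program bounded. Consider the linear functionals $\pE$ on polynomials of degree at most $6$ such that $\pE1=1$, and $\pE p\le\pE q$ whenever $p\le q$ has a degree-$6$ proof. They form a compact set, described by linear equations and by positive semidefiniteness of moment matrices of polynomial size. Over this set, minimize $\pE f$, where $f=\fn{(I-P)(M-S)}^2$, and output $\widehat S=\pE S$.

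Let $\Omega=\Supp(S^*)$. Evaluation at $(P^*,S^*,\mathbf 1_\Omega)$ is feasible, so the minimizer has $\pE f\le\fn{N^*}^2$. Put $D=S^*-S$. We will give a degree-$6$ proof of
\begin{equation}\label{eq:ident}
(1-a_1-a_2)\fn D^2\le2f+2\fn{N^*}^2 .
\end{equation}
This suffices, because $\pE\fn{D-\pE D}^2\ge0$ implies $\fn{S^*-\widehat S}^2\le\pE\fn D^2$.

\textit{The projectors see little of $D$.} Let $\omega_{ij}=1$ on $\Omega$ and $\omega_{ij}=w_{ij}$ elsewhere, so that $\omega_{ij}D_{ij}\equiv D_{ij}$. Fix a column $j$, let $x$ be that column of $D$, and let $\Omega_j=\{i:(i,j)\in\Omega\}$. Abbreviate $\omega_i=\omega_{ij}$. The relation
\[
2z_1-\sum_i\omega_i^2\equiv(z_1-|\Omega_j|)+\Big(z_1-\sum_iw_{ij}\Big)+\sum_{i\in\Omega_j}w_{ij}^2
\]
proves $\sum_i\omega_i^2\le2z_1$ in degree $2$. By Cauchy--Schwarz and $\sum_kP_{ki}^2\equiv P_{ii}$, we have in degree $6$
\[
\tn{Px}^2\equiv\sum_k\Big(\sum_iP_{ki}\omega_ix_i\Big)^2\le\sum_{k,i}P_{ki}^2\omega_i^2\tn x^2\equiv\sum_iP_{ii}\omega_i^2\tn x^2\le\ell_1\sum_i\omega_i^2\tn x^2\le a_1\tn x^2 .
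\]
Summing over columns gives $\fn{PD}^2\le a_1\fn D^2$. The same steps for rows, with the constant projector $Q^*$ in place of $P$, give $\fn{DQ^*}^2\le a_2\fn D^2$.

\textit{The objective controls the rest.} Let $Q^\perp=I-Q^*$. From $P^2=P$,
\[
\fn D^2\equiv\fn{DQ^*}^2+\fn{PDQ^\perp}^2+\fn{(I-P)DQ^\perp}^2\le(a_1+a_2)\fn D^2+\fn{(I-P)DQ^\perp}^2 .
\]
Since $L^*Q^\perp=0$, we have $DQ^\perp=(M-S-N^*)Q^\perp$. The last term is therefore at most $2f+2\fn{(I-P)N^*}^2$. Finally, $\fn{(I-P)N^*}^2\equiv\fn{N^*}^2-\fn{PN^*}^2\le\fn{N^*}^2$. This proves \eqref{eq:ident}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}
\begin{proof}
By transposing, assume $k=1$. For each column $y$ of $M$, let $\hat l$ minimize $\sum_i(|y_i-l_i|-\nu)_+$ over $l$ in the range of $\Pi_1$. This is a linear program, and its solutions form the columns of $\widehat L$. Let $l^*$ be the corresponding column of $L^*$, and put $\Delta=\hat l-l^*$.

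In passing from $l^*$ to $\hat l$, the loss at an uncorrupted coordinate rises from zero to at least $(|\Delta_i|-2\nu)_+$. At each of the at most $z_1$ corrupted coordinates, it falls by at most $\mn\Delta$. By optimality, the sum of $(|\Delta_i|-2\nu)_+$ over uncorrupted coordinates is at most $z_1\mn\Delta$, so the sum over all coordinates is at most $2z_1\mn\Delta$. Thus $\Delta=\Delta'+\Delta''$ with $\mn{\Delta'}\le2\nu$ and $\lVert\Delta''\rVert_1\le2z_1\mn\Delta$. The rows of $\Pi_1$ have Euclidean norm at most $\sqrt{\ell(\Pi_1)}$, and its entries have magnitude at most $\ell(\Pi_1)$. Hence
\[
\mn\Delta=\mn{\Pi_1\Delta}\le2\nu\sqrt{n_1\ell(\Pi_1)}+b_1\mn\Delta\le2\mu_F\sqrt{d_1}\,\nu+b_1\mn\Delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}(c)}
\begin{proof}
Given positive integers $r$ and $h$, divide $n_k=2rz_k(1+h)$ coordinates into $r$ groups of size $2z_k$, followed by $r$ groups of size $2z_kh$. Let the rows of $F_k$ be the normalized group indicators. Then $b_1=b_2=1$. If $P_W$ projects onto the column space of $W$, then $F_1^\top P_WF_1$ projects onto that of $F_1^\top WF_2$. Its diagonal entries on a group $g$ equal $(P_W)_{gg}/|g|$. The same holds for row spaces.

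Suppose that $W'-W\ne0$ has at most one non-zero in each row and column, and that each non-zero corresponds to groups of sizes $2z_1$ and $2z_2$. Then $F_1^\top(W'-W)F_2$ consists of $2z_1\times2z_2$ blocks that share no row or column. Cut each block into four $z_1\times z_2$ quarters. Assign the diagonal quarters to $S$ and the other two to $-S'$. Both matrices are $(z_1,z_2)$-sparse, and
\[
F_1^\top WF_2+S=F_1^\top W'F_2+S' .
\]
It remains to choose $W$ and $W'$ of rank $r$ so that the projectors obey the bounds $\ell_k=a_k/(2z_k)$.

For $a_1=a_2=1/2$, take $h=1$ and the two matrices
\[
W_\pm=\begin{pmatrix}I_r&\pm I_r\\\pm I_r&I_r\end{pmatrix}.
\]
Their column and row projectors are $W_\pm/2$, whose diagonal entries are $1/2$, as required.

For $a_1+a_2>1$, choose integers $0<p<r$ with $1-a_2<p/r<a_1$, and $h>1/\min(a_1,a_2)$. By the Schur--Horn theorem, there is an $r\times r$ orthogonal projector $J$ of rank $p$ whose diagonal entries all equal $p/r$. Put
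\[
W_t=\begin{pmatrix}tI_r&J\\I_r-J&0\end{pmatrix}.
\]
In a basis that diagonalizes $J$, this is a direct sum of $r$ blocks of size $2\times2$ and rank one. So $W_t$ has rank $r$ for every $t$, and its projectors are continuous in $t$. At $t=0$, the column projector is $\diag(J,I-J)$ and the row projector is $\diag(I-J,J)$. The column and row projectors $P,Q$ of $F_1^\top W_0F_2$ thus satisfy
\[
2z_1\ell(P)\le\max\{p/r,\,1/h\}<a_1,\qquad2z_2\ell(Q)\le\max\{1-p/r,\,1/h\}<a_2 .
\]
These strict inequalities persist for small $t\ne0$. Take $W=W_0$ and $W'=W_t$.
\end{proof}

\end{document}
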